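# A SHORT CONVERGENCE PROOF FOR A LINEAR EQUATION SOLVER WITH SOLVABILITY VERIFICATION OVER CONNECTED UNDIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

In this paper, we revisit the continuous-time algorithm of Zeng and Cao for a linear equation $Ax=b$ whose columns are divided among the agents of a fixed, connected, undirected network. Their theorem states that all equilibria are Lyapunov stable, that every trajectory converges, and that the limit gives a least squares solution together with its residual at every agent. We give a short proof of the whole theorem, for arbitrary $A$, $b$, and initial condition. The proof shows that the speed of a trajectory shrinks by at least a fixed factor per unit of time, so that the trajectory has finite length. It uses no optimality theory, invariance principle, or eigenvalues, and no equilibrium has to be constructed. An exponential error bound comes from the same estimate.

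*Keywords:* multi-agent network, linear algebraic equation, least squares solution, solvability verification, exponential convergence

*Classification:* 15A06, 93D20

## 1. INTRODUCTION

When the data of a computation are spread over a network, the agents have to reach the answer through local communication. The linear equation $Ax=b$ is a basic problem of this kind. Solvers in which each agent holds some rows of $A$ and $b$ are given in [7, 9], and a least squares flow for that setting is studied in [6]. Zeng and Cao [11] let each agent hold some columns of $A$. On a connected undirected graph, their algorithm finds a least squares solution and tells every agent, in the limit, whether that solution is exact [11, Theorem 4.4].

The only proof we know for this algorithm is the original one. It recasts the least squares problem as a constrained program, and uses the Karush–Kuhn–Tucker (KKT) conditions to construct and identify equilibria. A Lyapunov function centered at an equilibrium and the invariance principle then give convergence to a set. Finally, a semistability result gives convergence to a point.

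Related solvers have been analyzed through their spectra by Liu, Lageman, Anderson, and Shi [6], by Wang, Mou, and Anderson [10], and by Huang and Meng [5], whose algorithms also verify solvability. In that approach one reduces to a homogeneous system, places its nonzero eigenvalues in the open left half-plane, and shows that the zero eigenvalue is non-defective. For nonlinear primal-dual flows based on the proximal augmented Lagrangian, see Ozaslan, Patrinos, and Jovanović [8].

The purpose of this paper is to prove the theorem of [11] with fewer steps and tools than either approach needs. We estimate the velocity of a trajectory, which makes sense before any equilibrium is known. The contributions are the following.

1) For a fixed undirected graph, we show that the speed contracts by a factor $\rho<1$ over every time interval of length one, with $\rho$ independent of $b$ and of the initial condition. The existence of equilibria, boundedness, and exponential convergence all follow from this inequality.

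2) When the graph is also connected, we identify the limit by summing two equilibrium equations over the agents. This gives all four assertions of [11, Theorem 4.4] under the original assumptions.

The general ideas behind the proof are classical. Using the speed as a Lyapunov function is Krasovskii's method, which Feijer and Paganini [3] applied to primal-dual dynamics. Convergence through finite arc length was developed by Bhat and Bernstein [2]. Passing from energy loss over a time interval to exponential decay is the standard observability argument for damped systems; see Haraux [4] and, for sharp finite-dimensional results, Achleitner, Arnold, and Carlen [1]. The algorithm and the dissipation identity (5) below are due to Zeng and Cao. What we add is the way these ideas are combined in Lemma 4.1. No result of the cited papers is assumed in the proofs.

Section 2 fixes notation and Section 3 states the problem. Section 4 contains the algorithm and the proof. Section 5 gives an example, and Section 6 concludes.

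## 2. MATHEMATICAL PRELIMINARIES

In this section, we collect the notation and the facts about graphs that we need.

We write $\|\cdot\|$ for the Euclidean norm, $(\cdot)^{\mathrm T}$ for the transpose, and $\lfloor t\rfloor$ for the integer part of $t$. A list of vectors in parentheses is the column obtained by stacking them.

Let $\mathcal G$ be a fixed undirected graph on $\{1,\dots,n\}$ with weights $a_{i,j}=a_{j,i}\ge0$, positive exactly on the edges. Its Laplacian $L$ acts on $v=(v_1,\dots,v_n)$, $v_i\in\mathbb R^m$, by
$$(Lv)_i=\sum_{j=1}^n a_{i,j}(v_i-v_j).$$
Since the weights are symmetric, $L=L^{\mathrm T}$, the blocks of $Lv$ sum to zero, and
$$v^{\mathrm T}Lv=\frac12\sum_{i,j=1}^n a_{i,j}\|v_i-v_j\|^2\ge0 .$$
Hence $v^{\mathrm T}Lv=0$ implies $Lv=0$. If $\mathcal G$ is connected, $Lv=0$ implies $v_1=\dots=v_n$.

## 3. PROBLEM FORMULATION

In this section, we recall the setting of [11]. The equation to be solved is
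$$Ax=b,\qquad A=[A_1,\dots,A_n]\in\mathbb R^{m\times q},\qquad b=\sum_{i=1}^n b_i\in\mathbb R^m. \tag{1}$$
Agent $i$ holds $A_i\in\mathbb R^{m\times q_i}$ and $b_i$, and computes the block $x_i\in\mathbb R^{q_i}$ of $x=(x_1,\dots,x_n)$. Nothing is assumed about the rank of $A$ or the solvability of (1).

A *least squares solution* of (1) is a minimizer of $\|Ax-b\|^2$. Any $x$ with
$$A^{\mathrm T}(Ax-b)=0 \tag{2}$$
is one, because (2) gives $\|A(x+h)-b\|^2=\|Ax-b\|^2+\|Ah\|^2$ for all $h\in\mathbb R^q$. The agents seek such an $x$, and each of them should learn whether $Ax=b$.

## 4. DISTRIBUTED ALGORITHM

In this section, we state the algorithm, prove that its speed contracts, and deduce the convergence theorem.

Put $\overline A=\operatorname{diag}\{A_1,\dots,A_n\}$ and $\overline b=(b_1,\dots,b_n)$. The algorithm [11, (10)] is
$$\dot x=-\overline A^{\mathrm T}\lambda, \tag{3a}$$
$$\dot y=L\lambda, \tag{3b}$$
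$$\dot z=-z-Lz-L\mu+\tfrac1n\lambda, \tag{3c}$$
$$\dot\lambda=\overline Ax-\overline b-Ly-\tfrac1n z-L\lambda-\overline A\,\overline A^{\mathrm T}\lambda, \tag{3d}$$
$$\dot\mu=Lz, \tag{3e}$$
where $y,z,\lambda,\mu\in\mathbb R^{nm}$ and agent $i$ updates the $i$th block of each variable.

With $w=(x,y,z,\lambda,\mu)$, system (3) has the form
$$\dot w=Mw-(0,0,0,\overline b,0), \tag{4}$$
where the matrix $M$ depends only on $\overline A$ and $\mathcal G$. Its solutions are smooth and exist for all $t\ge0$. They satisfy $\ddot w=M\dot w$, so $\dot w(t+1)=e^M\dot w(t)$.

In the quadratic form of $M$, the terms that couple two different variables cancel in pairs. Thus, for every vector $w$,
$$w^{\mathrm T}Mw=-\|z\|^2-z^{\mathrm T}Lz-\lambda^{\mathrm T}L\lambda-\|\overline A^{\mathrm T}\lambda\|^2\le0 . \tag{5}$$

The next lemma is the only estimate we need.

**Lemma 4.1.** Let $\mathcal G$ be undirected. There is $\rho\in(0,1)$, depending only on $\overline A$ and $\mathcal G$, such that every trajectory of (3) satisfies
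$$\|\dot w(t)\|\le\rho^{\lfloor t\rfloor}\|\dot w(0)\|,\qquad t\ge0 .$$

*Proof.* By (5), $\frac12\frac{\mathrm d}{\mathrm dt}\|\dot w\|^2=\dot w^{\mathrm T}M\dot w\le0$, so the speed $\|\dot w\|$ is nonincreasing. We claim that, whatever $\overline b$ is,
$$\|\dot w(1)\|<\|\dot w(0)\|\quad\text{unless}\quad\dot w(0)=0 . \tag{6}$$

Suppose the speed is constant on $[0,1]$. All the following identities hold on $(0,1)$. Applying (5) to $\dot w$ gives $\dot z=0$ and $L\dot\lambda=0$. The derivative of (3c) then reads $\dot\lambda=nL\dot\mu$, so
$$\|\dot\lambda\|^2=n(L\dot\lambda)^{\mathrm T}\dot\mu=0 .$$
Thus $\dot\lambda=0$ and $L\dot\mu=0$, and the derivative of (3d) reads $\overline A\dot x=L\dot y$. By (3a), (3b), and (3e),
$$\|\dot w\|^2=\|\dot x\|^2+\|\dot y\|^2+\|\dot\mu\|^2=\lambda^{\mathrm T}(L\dot y-\overline A\dot x)+z^{\mathrm T}L\dot\mu=0 .$$
The constant speed is therefore zero, which proves (6).

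Let $U$ be the set of values of the right-hand side of (4) as both $w$ and $\overline b$ vary. It is the range of a nonzero linear map, hence a nonzero subspace. Every $u\in U$ is the initial velocity of a trajectory for some $\overline b$, so (6) gives $\|e^Mu\|<\|u\|$ if $u\ne0$. Since the unit sphere of $U$ is compact and $e^M$ is invertible,
$$\rho:=\max\{\|e^Mu\| : u\in U,\ \|u\|=1\}\in(0,1).$$
Every velocity $\dot w(t)$ lies in $U$, so $\|\dot w(t+1)\|\le\rho\|\dot w(t)\|$. Therefore $\|\dot w(t)\|\le\|\dot w(\lfloor t\rfloor)\|\le\rho^{\lfloor t\rfloor}\|\dot w(0)\|$. $\square$

We can now prove [11, Theorem 4.4]. The statement below also includes the bound (7) and the converse in part 4).

**Theorem 4.2.** Let $\mathcal G$ be connected and undirected, and let $w(t)$ be a trajectory of (3) with any initial condition.

1) All equilibria of (3) are Lyapunov stable, and $w(t)$ is bounded.

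2) $w(t)$ converges to an equilibrium $w^\infty=(x^\infty,y^\infty,z^\infty,\lambda^\infty,\mu^\infty)$ of (3). With $\rho$ as in Lemma 4.1,
$$\|w(t)-w^\infty\|\le\frac{\rho^{\lfloor t\rfloor}}{1-\rho}\,\|\dot w(0)\|,\qquad t\ge0. \tag{7}$$

3) $x^\infty$ is a least squares solution of (1), and $z_i^\infty=Ax^\infty-b$ for every agent $i$.

4) For each $i$, $z_i^\infty=0$ if and only if $x^\infty$ is an exact solution of (1), and this happens if and only if (1) is solvable.

*Proof.* 1) If $w^*$ is an equilibrium, then $\dot w=M(w-w^*)$, and (5) gives $\frac{\mathrm d}{\mathrm dt}\|w-w^*\|^2\le0$. Hence $w^*$ is Lyapunov stable. By Lemma 4.1,
$$\int_t^\infty\|\dot w(s)\|\,\mathrm ds\le\sum_{k\ge\lfloor t\rfloor}\rho^k\|\dot w(0)\|=\frac{\rho^{\lfloor t\rfloor}}{1-\rho}\,\|\dot w(0)\|. \tag{8}$$
So the trajectory has finite length, and in particular it is bounded.

2) By (8), $w(t)$ has a limit $w^\infty$ and (7) holds. Since $\dot w(t)\to0$, letting $t\to\infty$ in (4) shows that $w^\infty$ is an equilibrium.

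3) At $w^\infty$, equations (3a), (3b), and (3e) give $\overline A^{\mathrm T}\lambda^\infty=0$ and $L\lambda^\infty=Lz^\infty=0$. Since $\mathcal G$ is connected, there are $r,\ell\in\mathbb R^m$ with $z_i^\infty=r$ and $\lambda_i^\infty=\ell$ for all $i$, and then $A^{\mathrm T}\ell=0$. Summing the $n$ blocks of (3c), and those of (3d), gives
$$\ell=nr,\qquad Ax^\infty-b=r .$$
Thus $z_i^\infty=Ax^\infty-b$, and $x^\infty$ satisfies (2).

4) The first equivalence follows from $z_i^\infty=Ax^\infty-b$. The second holds because $x^\infty$ minimizes $\|Ax-b\|$. $\square$

**Remark 4.3.** The equilibrium is obtained here as the endpoint of a curve of finite length. This replaces the construction in [11, Lemmas 3.3 and 4.3], the invariance principle, and the semistability result [11, Lemma 2.1]. The matrix $M$ is singular, since adding a common vector to all the $y_i$ does not change the right-hand side of (3). Its kernel needs no separate treatment, because $e^M$ is applied only to velocities.

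**Remark 4.4.** From (5) we used only the inequality $w^{\mathrm T}Mw\le-\|z\|^2-\lambda^{\mathrm T}L\lambda$. This remains true if the term $-Lz$ in (3c), the term $-\overline A\,\overline A^{\mathrm T}\lambda$ in (3d), or both are deleted. These terms contribute zero at every other step. Hence Theorem 4.2 also holds for the shortened algorithms, with the same proof and a possibly different $\rho$.

## 5. ILLUSTRATIVE EXAMPLE

In this section, we solve a small instance in closed form. Take two agents joined by an edge, with $A_1=A_2=[1,\ 0]^{\mathrm T}$ and $b_1=b_2=[0,\ 1]^{\mathrm T}$. Substitution in (3) shows that the trajectory with $w(0)=0$ has $x=0$, $y=\mu=0$, and
$$z_i(t)=\begin{bmatrix}0\\-2+(2+t)e^{-t/2}\end{bmatrix},\qquad\lambda_i(t)=\begin{bmatrix}0\\-4+(4+t)e^{-t/2}\end{bmatrix},\qquad i=1,2 .$$
Both agents obtain the residual $[0,\ -2]^{\mathrm T}$ in the limit and so learn that (1) has no exact solution.

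Along this trajectory,
$$\|\dot w(t)\|^2=(2+2t+t^2)e^{-t},\qquad\frac{\mathrm d}{\mathrm dt}\|\dot w(t)\|^2=-t^2e^{-t}.$$
At $t=0$ the speed is positive and its derivative is zero. Hence no inequality $\frac{\mathrm d}{\mathrm dt}\|\dot w\|^2\le-\gamma\|\dot w\|^2$ with $\gamma>0$ can hold. This is why Lemma 4.1 compares speeds across an interval of time.

## 6. CONCLUSIONS

This paper gave an elementary proof of the convergence and solvability verification theorem of Zeng and Cao for fixed, connected, undirected networks. A trajectory whose speed is constant on an interval was shown to be at rest. Linearity and compactness turned this fact into geometric decay of the speed, which yielded an equilibrium and exponential convergence to it at once. Summing the equilibrium equations over the agents then identified the least squares solution and its residual.
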